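# Optimal cooperation incentives under payoff-observation errors at every strength of selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cheapest incentive protocol for a well-mixed population that plays the donation game with payoff-observation errors is known analytically only in the weak-selection limit, and only under a restriction on the errors. In this paper, we remove both restrictions. For the Fermi dynamics with any selection strength, we express the minimal cost as a one-dimensional integral and determine when it is attained. Wherever an incentive is needed, its optimal value is the smallest or the largest root of an explicit equation with at most three roots. The root is unique when a scaled measure of the errors is at most $\ln 2$, and this constant is sharp: beyond it, the optimal protocol can jump. We then prove, under an explicit condition, the numerically observed decrease of the cost with the selection strength, and show that the decrease fails in general. We also show that equal overestimation of payoffs lowers the cost under weak selection but raises it under strong selection. Finally, when cooperation declines without incentives, we prove that our protocol is optimal up to a relative error $O(1/n)$ in the stochastic process of $n$ agents, among all policies that reach the target at least as reliably.

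**Index Terms:** Evolutionary game theory, optimal control, institutional incentives, payoff-observation errors, strength of selection.

## I. Introduction

Cooperation benefits a population but is costly for each of its members. Institutions therefore reward cooperators and punish defectors. Since these incentives consume resources, it is important to know how a desired level of cooperation can be reached at the lowest cumulative cost.

Optimal control theory has answered this question for several models whose dynamics are affine in the incentive. Optimal rewards and punishments were derived in [2] for well-mixed populations and in [3] for structured populations under weak selection. Combined incentives were treated in [4], and multilayer networks in [5]. Arbitrary selection strength has been analyzed in finite populations [6], [7], but for an incentive that is constant in time and for error-free observations.

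The closest work is that of Wang, Yin, Chen, and Cao [1], who added payoff-observation errors to the model of [4]. Their Theorem 1 gives the optimal protocol and its cost after the dynamics are linearized in the selection strength, under an inequality between the errors and the game parameters. Their Theorem 2 identifies when errors reduce that cost. Beyond weak selection their results are numerical, and suggest that the optimal cost falls as selection becomes stronger. The difficulty there is that cooperators and defectors perceive different payoff gaps. The response to an incentive is then a sum of two displaced sigmoids, and the minimization need not be convex.

In this paper, we solve the control problem of [1] without linearization. We use the classical verification argument for the Hamilton–Jacobi–Bellman equation [8], together with the change of variable from time to state used in [1]. The main new step is to determine the shape of the nonlinear response. Our contributions are as follows.

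- We obtain the minimal cost and all optimal protocols for every selection strength and all error parameters of the model, with a sharp constant for uniqueness (Theorem 1). Theorem 1 of [1] follows as a limit.
- When cooperation declines without incentives, we give a sufficient condition for the cost to decrease with the selection strength. It covers the numerical example of [1]. We also give counterexamples to a general decrease (Theorem 2).
- In the same regime, apart from two degenerate cases, we show that the protocol of [1] is either always within a factor $4$ of optimal or exponentially suboptimal under strong selection (Theorem 3).
- We identify errors that save cost at every selection strength, and errors whose effect changes sign (Theorem 4).
- When cooperation declines without incentives, we determine the optimal cost for $n$ agents up to $O(1/n)$ times the mean-field cost, over all history-dependent policies (Theorem 5). General convergence results for mean-field control, such as [9], concern a fixed horizon. Here the horizon is free and the success probability is constrained.

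Section II presents the model, and Section III the theoretical analysis. Section IV gives a numerical illustration, and Section V concludes.

**Notation:** We write $\sigma(z)=1/(1+e^{-z})$. The symbol $C_0$ denotes a positive constant that may change from line to line.

## II. Problem Formulation

### A. Prisoner's dilemma game with the combined incentive

We use the model of [1]. Each of $n$ agents either cooperates, paying $c$ to give its opponent $b>c>0$, or defects. Given a fixed rewarding preference $p\in[0,1]$, an incentive $u\ge0$ adds $pu$ to a cooperator's payoff and subtracts $(1-p)u$ from a defector's. If $x$ is the proportion of cooperators, the mean-field payoffs are
$$\Pi_C=bx-c+pu,\qquad \Pi_D=bx-(1-p)u. \tag{1}$$

### B. Evolutionary dynamics with payoff-observation errors

A cooperator observes $(1-\alpha)\Pi_D$ in place of $\Pi_D$, and a defector observes $(1-\beta)\Pi_C$ in place of $\Pi_C$, where $\alpha,\beta\in[-1,1]$. The advantages of cooperation perceived by a defector and by a cooperator are, respectively,
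$$z_1=(1-\beta)\Pi_C-\Pi_D=\kappa_1u-d_1,\qquad z_2=\Pi_C-(1-\alpha)\Pi_D=\kappa_2u-d_2. \tag{2}$$
Here, with $y=bx-(1-p)c$,
$$\kappa_1=1-\beta p,\quad \kappa_2=1-\alpha(1-p),\quad d_1=\kappa_1c+\beta y,\quad d_2=\kappa_2c-\alpha y. \tag{3}$$
Note that $\kappa_1,\kappa_2\in[0,2]$. We put
$$K=\kappa_1+\kappa_2\in[1,3],\qquad d(x)=d_1+d_2=(2-\beta)c-(\alpha-\beta)bx .$$

Under the Fermi rule [10] with selection strength $\omega>0$, the mean-field equation is [1, Appendix A], [11]
$$\dot x=x(1-x)\,g(x,u),\qquad g=\sigma(\omega z_1)-\sigma(-\omega z_2). \tag{4}$$
With $s=\omega(Ku-d)/2$, direct calculation gives
$$g=\frac{\tanh\frac{\omega z_1}{2}+\tanh\frac{\omega z_2}{2}}{2}=\frac{\sinh s}{2\cosh\frac{\omega z_1}{2}\cosh\frac{\omega z_2}{2}}=(1-e^{-2s})\,\sigma(\omega z_1)\,\sigma(\omega z_2). \tag{5}$$
The denominator of the second form equals $\cosh s+\cosh\frac{\omega(z_1-z_2)}2$. Hence
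$$|g|\le\tanh(|s|/2)\le |s|/2, \tag{6}$$
and the last inequality is strict for $s\ne0$. The weak-selection model of [1] replaces $g$ by $s/2$.

The function $g$ is strictly increasing in $u$ and vanishes at $u_0=d/K$. At this point
$$z_1=-z_2=\frac{\kappa_1d_2-\kappa_2d_1}{K}=-\frac{(\alpha+\beta-\alpha\beta)y}{K}.$$
At each $x$ we can therefore label $\{i,j\}=\{1,2\}$ so that
$$z_i=\gamma+\kappa_i(u-u_0),\qquad z_j=-\gamma+\kappa_j(u-u_0),\qquad \gamma=\frac{|\alpha+\beta-\alpha\beta|\,|y|}{K}. \tag{7}$$
Thus $\gamma(x)$ measures how much cooperators and defectors disagree when the population is at rest.

### C. Optimal control problem

Fix $0<x_0<1-\delta<1$ and let $I=[x_0,1-\delta]$. A protocol is *admissible* if it is a measurable function $u:[0,t_f]\to[0,\infty)$ that steers (4) from $x(0)=x_0$ to $x(t_f)=1-\delta$. The terminal time $t_f$ is finite and free. The cumulative cost of [1] can be written as
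$$J=\int_0^{t_f}\rho(x)\,x(1-x)\,u^2\,dt,\qquad \rho(x)=\frac{n^2(n-1)^2[px+(1-p)(1-x)]^2}{2x(1-x)}. \tag{8}$$
We denote its infimum over admissible protocols by $J^*$. The following assumptions are used only where stated.

**Assumption 1.** $d>0$ on $I$; that is, cooperation declines throughout $I$ when $u=0$.

**Assumption 2.** $\kappa_1\kappa_2>0$.

Assumption 1 follows from the restriction $(2-\beta)c>(\alpha-\beta)b$ imposed in [1]. Assumption 2 excludes only $(\beta,p)=(1,1)$ and $(\alpha,p)=(1,0)$.

**Remark 1.** In [1], $\omega\le1$. The dynamics depend on $\omega$ only through $\omega b$, $\omega c$, and $\omega u$, so a large $\omega$ is equivalent to $\omega=1$ with large payoffs.

## III. Theoretical Analysis

### A. The cost of progress at a fixed state

For $d(x)>0$, define
$$m(x)=\inf_{u>u_0}\frac{u^2}{g(x,u)},\qquad u_w=\frac{2d}{K},\qquad m_w=\frac{16d}{\omega K^2}, \tag{9}$$
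and let $U(x)$ be the set of minimizers. For $d(x)\le0$, put $m(x)=0$ and $U(x)=\{0\}$. In both cases let $u^*(x)=\min U(x)$. In this notation, Theorem 1 of [1] says that the weak-selection model has optimal protocol $u_w$ and cost $J_w=\int_I\rho\, m_w\,dx$.

**Lemma 1.** If $d(x)>0$, then $U(x)$ is nonempty and compact, and
$$1<\frac{m}{m_w}\le\cosh\frac{\omega z_1(x,u_w)}2\,\cosh\frac{\omega z_2(x,u_w)}2. \tag{10}$$
Every $u\in U(x)$ then satisfies
$$\frac{u}{4u_0}<1+\frac{(u-u_w)^2}{4u_0(u-u_0)}<\frac{m}{m_w}. \tag{11}$$
The function $m$ is continuous in $(x,\omega)$, and locally Lipschitz where $d>0$. Where $d>0$, the function $u^*$ is Borel, and it is continuous at each point where $U$ is a singleton.

**Proof:** The quotient $u^2/g$ tends to infinity at both ends of $(u_0,\infty)$, which gives the first claim. By (6),
$$\frac{u^2}{g}>m_w\,\frac{u^2}{4u_0(u-u_0)}=m_w\Big[1+\frac{(u-u_w)^2}{4u_0(u-u_0)}\Big].$$
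This proves (11) and the left side of (10). The right side follows by taking $u=u_w$ in the second form of (5) and using $\sinh s\ge s$.

On a neighborhood where $u_0\ge\eta>0$, we have $1/m=\sup_{u\ge\eta}g/u^2$. The derivatives of $g/u^2$ in $x$ and $\omega$ are locally bounded, uniformly in $u\ge\eta$. So $1/m$, and hence $m$, is locally Lipschitz. By (10), $m\to0$ as $d\downarrow0$, so $m$ is continuous everywhere.

Where $d>0$, the map $U$ consequently has a closed graph, and it is locally bounded by (11). Thus $u^*$ is lower semicontinuous, and it is continuous wherever $U$ is a singleton. ∎

Minimizing $u^2/g$ is the same as maximizing $\sqrt g/u$. The next lemma shows that $\sqrt g$ has at most one convex portion.

**Lemma 2.** Fix $x$. On $(u_0,\infty)$, the derivative $\partial_u^2\sqrt g$ is negative outside a compact interval $Z$ and positive in the interior of $Z$. The interval $Z$ may be empty or a single point. It is empty if $\omega\gamma\le\ln2$.

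**Proof:** Let $T=\tanh(\omega z_i/2)$, $S=-\tanh(\omega z_j/2)$, and $\theta_l=\omega\kappa_l/2$ for $l=1,2$. By (7), $T$ is nonnegative and nondecreasing in $u$, while $S$ is nonincreasing and $S\le\tanh(\omega\gamma/2)$. Put $G=2g=T-S>0$ and $P(r)=(1-r)(3r-1)$. Differentiating in $u$ gives
$$\begin{aligned}
G'&=\theta_i(1-T^2)+\theta_j(1-S^2)>0,\\
G''&=-2\theta_i^2T(1-T^2)+2\theta_j^2S(1-S^2),\\
G'''&=2\theta_i^3P(T^2)+2\theta_j^3P(S^2).
\end{aligned} \tag{12}$$
The derivative $\partial_u^2\sqrt g$ has the sign of $R=2GG''-(G')^2$, and $R'=2GG'''$. Let $Z=\{u>u_0:R\ge0\}$.

At a point of $Z$ we have $G''>0$, so $\theta_j>0$ and $S>0$. Moreover,
$$4(T-S)\,\theta_j^2S(1-S^2)\ge2GG''\ge(G')^2\ge\theta_j^2(1-S^2)^2,$$
which gives $4ST\ge1+3S^2$. Since $1+3S^2\ge2\sqrt3\,S$, we obtain $T\ge\sqrt3/2$. Since $T<1$, we also obtain $(3S-1)(S-1)<0$, that is, $S>1/3$. Therefore $Z$ lies in the interval
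$$Y=\{u>u_0:\ T\ge\sqrt3/2,\ S>1/3\}.$$
If $\omega\gamma\le\ln2$, then $S\le\tanh(\tfrac12\ln2)=1/3$, so $Z$ is empty.

Suppose now that $Z\ne\emptyset$, so that $\theta_j>0$. The function $P$ is positive on $(1/3,1)$, increasing on $[0,2/3]$, and decreasing on $[2/3,1]$. On the initial part of $Y$, where $S^2>1/3$, we therefore have $G'''>0$. On the rest of $Y$, the term $P(S^2)$ strictly decreases, and $P(T^2)$ does not increase because $T^2\ge3/4$. So $G'''$ strictly decreases there.

It follows that, along $Y$, the function $R$ first strictly increases and then strictly decreases, with either phase possibly absent. Hence $Z$ is an interval with $R>0$ in its interior. It is compact because $R(u_0)<0$ and $S\to-1$ as $u\to\infty$. ∎

### B. Optimal incentive protocol for cooperation

We can now solve the control problem. Neither Assumption 1 nor Assumption 2 is imposed.

**Theorem 1.** Let $\omega>0$, $\alpha,\beta\in[-1,1]$, $p\in[0,1]$, and $b>c>0$. The following statements hold.

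1. The minimal cumulative cost is
$$J^*=\int_{x_0}^{1-\delta}\rho(x)\,m(x)\,dx. \tag{13}$$
An admissible protocol attains it if and only if $u(t)\in U(x(t))$ for almost every $t$. Such a protocol exists if and only if $d$ has no zero in $I$, and then the feedback $u^*$ is one.

2. If $d(x)>0$, the equation
$$\omega u\Big[\kappa_1\operatorname{sech}^2\frac{\omega z_1}2+\kappa_2\operatorname{sech}^2\frac{\omega z_2}2\Big]=4\Big[\tanh\frac{\omega z_1}2+\tanh\frac{\omega z_2}2\Big] \tag{14}$$
has at least one and at most three roots $u>u_0$. The set $U(x)$ consists of the smallest root, the largest root, or both, according to which gives the lower value of $u^2/g$.

3. If $d(x)>0$ and $\omega\gamma(x)\le\ln2$, the root is unique and $u^*$ is continuous at $x$.

4. The constant $\ln2$ is sharp. For every $L>\ln2$ there is an instance with $\omega=1$ and $b=2c$, and with $d>0$ and $\omega\gamma<L$ on $I$, in which every optimal feedback has a jump.

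**Proof:** *Statement 1.* For all $x$ and all $u\ge0$ we have $u^2\ge m(x)g(x,u)$, with equality exactly when $u\in U(x)$. Trajectories remain in $(0,1)$, where $\rho m$ is continuous. The chain rule thus gives, for every admissible protocol,
$$J-\int_I\rho m\,dx=\int_0^{t_f}\rho(x)\,x(1-x)\,\big[u^2-m(x)g(x,u)\big]\,dt\ \ge\ 0. \tag{15}$$
The trajectory need not be monotone. Equality holds exactly when $u(t)\in U(x(t))$ almost everywhere.

Conversely, let $v\ge0$ be a bounded Borel function on $I$ with $\inf_I g(x,v(x))>0$. The map
$$x\mapsto\int_{x_0}^x\frac{d\xi}{\xi(1-\xi)\,g(\xi,v(\xi))}$$
is bi-Lipschitz, and its inverse solves (4) with $u=v(x)$. So the feedback $v$ is admissible, and its cost is
$$J[v]=\int_I\rho(x)\,\frac{v(x)^2}{g(x,v(x))}\,dx. \tag{16}$$

For small $\varepsilon>0$, take $v=u^*$ where $d\ge\varepsilon$, and $v=2\varepsilon/K$ where $d<\varepsilon$. On the first set, $g=(u^*)^2/m$ is bounded away from zero. On the second, $Kv-d>\varepsilon$, so (5) gives $g\ge\varepsilon/C_0$ and hence $v^2/g\le C_0\varepsilon$. Thus $J[v]\le\int_I\rho m\,dx+O(\varepsilon)$, which proves (13). If $d$ has no zero in $I$, then (16) applies to $v=u^*$ itself.

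Now suppose that $d(\bar x)=0$ for some $\bar x\in I$. By (10) and (11), every $u\in U(x)$ satisfies $u\le C_0|d(x)|$. By (6), an optimal trajectory would then satisfy $|\dot x|\le C_0|x-\bar x|$. It must visit $\bar x$, so Gronwall's inequality forces it to be constant. This contradicts $x_0<1-\delta$.

*Statements 2 and 3.* Let $f=\sqrt g$ and $h=uf'-f$, so that $(f/u)'=h/u^2$. Equation (14) is $u\,\partial_ug=2g$, which is equivalent to $h=0$. Every point of $U(x)$ is thus a root.

Since $h'=uf''$, Lemma 2 shows that $h$ strictly decreases before $Z$, strictly increases on $Z$, and strictly decreases after $Z$. It therefore has at most three zeros. If it has three, the middle one lies in the interior of $Z$ and is a strict local minimum of $f/u$, so it is not in $U(x)$. If $\omega\gamma\le\ln2$, then $h$ is strictly decreasing and has a single zero. Continuity of $u^*$ then follows from Lemma 1.

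*Statement 4* is proved in Appendix A. ∎

**Remark 2.** Under Assumption 1, (10) shows that $J_w<J^*$ for every $\omega>0$. As $\omega\to0$, (10) and (11) give $J^*=J_w(1+O(\omega^2))$ and $u^*\to u_w$ uniformly on $I$. Thus Theorem 1 of [1] is the limit of Theorem 1, and its cost formula always underestimates the true cost.

**Remark 3.** The proofs of statements 1–3 use only that $d_1$ and $d_2$ are Lipschitz in $x$. With $\gamma=|\kappa_1d_2-\kappa_2d_1|/K$, these statements therefore hold for every symmetric $2\times2$ game. This includes the coordination and anti-coordination games left for future work in [1].

### C. The impact of selection strength on the cumulative cost

We next ask whether stronger selection makes cooperation cheaper.

**Theorem 2.** Under Assumption 1, the following statements hold.

1. The cost $J^*$ is strictly decreasing in $\omega\in(0,\infty)$ if
$$K\gamma\le\kappa_j\min\{d,d_j\}\quad\text{on } I. \tag{17}$$

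2. Fix $\alpha=\beta\neq0$, $c=1$, $p$, and $I$. Then $J^*|_{\omega=1}\big/J^*|_{\omega=1/b}\to\infty$ as $b\to\infty$.

3. If Assumption 2 also holds, then
$$\lim_{\omega\to\infty}J^*=\int_I\rho\,\Theta^2\,dx,\qquad \Theta=\max\Big\{\frac{d_1}{\kappa_1},\frac{d_2}{\kappa_2}\Big\}=c+\max\Big\{\frac{\beta y}{\kappa_1},-\frac{\alpha y}{\kappa_2}\Big\}. \tag{18}$$

**Proof:** *Statement 1.* Fix $x$, $\omega$, and $u\in U(x)$. Put $a=\omega z_i/2$ and $a'=-\omega z_j/2$, so that $a\ge0$ and $a>a'$. In the notation of Lemma 2,
$$2\omega\,\partial_\omega g=a(1-T^2)-a'(1-S^2).$$
This is positive if $a'\le0$.

Suppose that $a'>0$. Then $\gamma>0$, so $\kappa_j>0$ by (17), and $u_0<u<d_j/\kappa_j$. Consider the affine inequality $z_i\le\kappa_ju$. At the two endpoints of this interval it reads $K\gamma\le\kappa_jd$ and $K\gamma\le\kappa_jd_j$, so by (17) it holds at $u$. Hence (12) and (14) give
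$$2(T-S)=uG'\ge u\theta_j(1-S^2)\ge a(1-S^2).$$
Lemma 3 in Appendix B now yields $\partial_\omega g>0$ in this case too.

Keeping $u$ fixed, we conclude that $m$ is strictly smaller at all selection strengths slightly above $\omega$. This holds for every $\omega$, and $m$ is continuous, so $m$ is strictly decreasing in $\omega$. By (13), so is $J^*$.

*Statement 2.* If $u_0<u\le u_0+\gamma/4$, then $z_j\le-\gamma/2$, and (5) gives $g<\sigma(\omega z_j)<e^{-\omega\gamma/2}$. For larger $u$ we use $g<1$. Therefore
$$m\ge\min\{u_0^2\,e^{\omega\gamma/2},\ \gamma^2/16\}. \tag{19}$$
For $\alpha=\beta$ we have $u_0=c$ and $\gamma=|\alpha||y|$, which is of order $b$ uniformly on $I$. So $m\ge b^2/C_0$ at $\omega=1$ for large $b$. At $\omega=1/b$, the right side of (10) is bounded, so $m\le C_0b$. The claim follows from (13).

*Statement 3.* For fixed $u>\Theta$, both $z_1$ and $z_2$ are positive, so $g\to1$. Hence $\limsup m\le\Theta^2$. Taking $u=\Theta+1$ also bounds $m$ uniformly for $x\in I$ and $\omega\ge1$.

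Let $0<\varepsilon<\Theta$. For $u_0<u\le\Theta-\varepsilon$, (5) gives $u^2/g\ge u_0^2e^{\omega\varepsilon\min\{\kappa_1,\kappa_2\}}$, which tends to infinity. For larger $u$ we have $u^2/g\ge(\Theta-\varepsilon)^2$. Thus $m\to\Theta^2$, and dominated convergence gives (18). ∎

**Remark 4.** For fixed $b$ and $c$, condition (17) holds for all sufficiently small errors. Since $K\gamma=\kappa_id_j-\kappa_jd_i$, it also holds whenever $\kappa_1=\kappa_2$ and $d_1,d_2\ge0$. The example in [1, Fig. 6] has $\alpha=\beta=p=1/2$, $b=2$, and $c=1$, so $\kappa_1=\kappa_2=3/4$, $d_1=1/2+x$, and $d_2=1-x$. Statement 1 therefore proves the decrease of the cost observed there. Statement 2 shows that this decrease can fail even within $\omega\le1$.

The next theorem quantifies the loss from applying the weak-selection protocol $u_w$ to the true dynamics (4).

**Theorem 3.** Under Assumptions 1 and 2, let
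$$\Lambda=\max_{x\in I}\ \max\{-z_1(x,u_w(x)),\,-z_2(x,u_w(x))\}.$$

1. If $\Lambda\le0$, then $J[u_w]<4J^*$ for every $\omega>0$. The constant $4$ is best possible.
2. If $\Lambda>0$, then $\omega^{-1}\ln\big(J[u_w]/J^*\big)\to\Lambda$ as $\omega\to\infty$.

**Proof:** Suppose that $\Lambda\le0$. Fix $x$ and $u\in U(x)$. If $u\le u_w$, then $u_w<2u$ and $g(u_w)\ge g(u)$, so $u_w^2/g(u_w)<4m$.

If $u>u_w$, write $u=(1+\xi)u_0$ with $\xi>1$, and let $s_w=\omega d/2$. At $u_w$ we have $|z_1-z_2|\le z_1+z_2$, so (5) gives $g(u_w)\ge\frac12\tanh s_w$. By (6),
$$g(u)\le\tanh(\xi s_w/2)\le\xi\tanh s_w\le2\xi\, g(u_w).$$
Since $u^2\ge\xi u_w^2$, we get $u_w^2/g(u_w)\le2m$. Now (16) gives $J[u_w]<4J^*$. Without errors, $\Lambda=-c$, $u_w=2c$, and $\Theta=c$, so the ratio tends to $4$ as $\omega\to\infty$.

Suppose that $\Lambda>0$. At $u_w$, (5) gives
$$\frac1g=\frac{(1+e^{-\omega z_1})(1+e^{-\omega z_2})}{1-e^{-\omega d}},$$
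and at most one of $z_1,z_2$ is negative. Hence $1/g\le C_0e^{\omega\Lambda}$ on $I$ for $\omega\ge1$. For each $\varepsilon>0$, we also have $1/g\ge e^{\omega(\Lambda-\varepsilon)}$ on a subinterval that does not depend on $\omega$. So $\omega^{-1}\ln J[u_w]\to\Lambda$, while $J^*$ has a positive finite limit by (18). ∎

For example, if $\alpha=\beta>0$ and $p=1/2$, then $z_1(x,u_w)=c-\alpha bx$. The loss is then exponential as soon as $\alpha b(1-\delta)>c$.

### D. The impact of errors on the cumulative cost

As in [1], let $\Psi=J^*-J^*|_{\alpha=\beta=0}$. In the weak-selection model, the sign of this difference does not depend on $\omega$. For the true dynamics it can.

**Theorem 4.** The following statements hold.

1. If $\beta\le0\le\alpha$, $(\alpha,\beta)\ne(0,0)$, and $bx_0\ge2(1-p)c$, then $\Psi<0$ for every $\omega>0$.
2. If $\alpha\beta>0$ and Assumptions 1 and 2 hold, then $\Psi>0$ for all sufficiently large $\omega$.
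3. If $\alpha=\beta<0$, then $\Psi<0$ for all sufficiently small $\omega$ and $\Psi>0$ for all sufficiently large $\omega$. Moreover, for each fixed $\omega>0$, $\Psi\to+\infty$ as $b\to\infty$.

**Proof:** Without errors, (14) becomes
$$\omega u=2\sinh\big(\omega(u-c)\big), \tag{20}$$
so the optimal incentive satisfies $c<u<2c$. Under the hypotheses of statement 1, this incentive gives $\Pi_C>\Pi_D>0$ on $I$. With errors, $z_1=u-c-\beta\Pi_C$ and $z_2=u-c+\alpha\Pi_D$, so the same incentive yields a strictly larger $g$. Thus $m$ is strictly smaller on $I$, and $\Psi<0$.

If $\alpha\beta>0$, then $\Theta>c$ whenever $y\ne0$. Statement 2 follows from (18).

If $\alpha=\beta<0$, both assumptions hold and $m_w=16c/[\omega(2-\alpha)]$. By Remark 2, $J^*/J^*|_{\alpha=\beta=0}\to2/(2-\alpha)<1$ as $\omega\to0$. Large $\omega$ is covered by statement 2. The last claim follows from (19), because the error-free cost does not depend on $b$. ∎

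### E. Optimal incentives in finite populations

Finally, we return to the birth–death process from which (4) is derived [1, Appendix A]. With $k$ cooperators and $x=k/n$, the payoffs are
$$\Pi_C=b\,\frac{k-1}{n-1}-c+pu,\qquad \Pi_D=b\,\frac{k}{n-1}-(1-p)u.$$
Let $W^+=\sigma(\omega z_1)$ and $W^-=\sigma(-\omega z_2)$, where $z_1,z_2$ are the perceived advantages for these payoffs. In one step, $k$ moves to $k\pm1$ with probability $x(1-x)W^\pm$ and otherwise stays. A step lasts $1/n$ and so costs $\rho(x)x(1-x)u^2/n$.

The process starts at $k_0=\lfloor nx_0\rfloor$ and stops at $0$ or at $k_f=\lceil n(1-\delta)\rceil$. Let $J_n^*(\pi)$ be the infimum of the expected total cost over all randomized, history-dependent policies that reach $k_f$ with probability at least $\pi$. Such a policy may wait at no cost for favorable fluctuations. The next theorem shows that this gains nothing at leading order.

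**Theorem 5.** Fix $\omega>0$ and suppose that Assumption 1 holds. There is a constant $C_0$, independent of $n$ and $\pi$, such that
$$\Big|\frac{J_n^*(\pi)}{J^*}-\pi\Big|\le\frac{C_0}{n}\qquad\text{for all } n\ge C_0 \text{ and } 0\le\pi\le1-e^{-n/C_0}.$$
The policy that applies $u^*(k/n)$, and gives up if $k/n$ falls below $x_0/2$, succeeds with probability at least $1-e^{-n/C_0}$ at expected cost at most $(1+C_0/n)J^*$.

**Proof:** We drop the common factor $n^2(n-1)^2$ from $\rho$ and take $n$ large. Uniformly in $k$ and $u$, we have $W^+-W^-=g(x,u)+O(1/n)$.

Since $d$ is affine and $d(0)>0$, it is positive on $[0,1-\delta]$. By Lemma 1, $\varphi=\rho m$ is positive and Lipschitz on $[x_0/2,1-\delta]$, and $\varphi(x)\ge x/C_0$ on $(0,1-\delta]$. Put $\varphi_k=\varphi(\max\{k/n,x_0/2\})$ for $0\le k<k_f$.

For positive weights $h_k$, let $V_k=n^{-1}\sum_{l=k}^{k_f-1}h_l$. The expected decrease of $V$ in one step from a state $0<k<k_f$ is
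$$\frac{x(1-x)}{n}\big[(W^+-W^-)h_k+W^-(h_k-h_{k-1})\big]. \tag{21}$$

*Upper bound.* Use the stated policy and take $h_k=\varphi_k$. Until the policy succeeds or gives up, $g$ is at least a constant $g_0>0$, and $\varphi g=\rho\,(u^*)^2$. So (21) is at least $1-C_0/n$ times the cost of the step. The expected total cost is therefore at most $V_{k_0}/(1-C_0/n)=J^*+O(1/n)$.

On the same range, $W^-/W^+\le1-g_0/2$, so $(1-g_0/2)^k$ is a supermartingale. The process leaves this range almost surely, and optional stopping bounds the probability of giving up by $e^{-n/C_0}$. Running the policy with probability $\pi/(1-e^{-n/C_0})$, and using $u=0$ otherwise, gives $J_n^*(\pi)\le\pi J^*+O(1/n)$.

*Lower bound.* Choose $\eta>0$ such that $g\le-\eta$ for $0\le u\le\eta$ and $0\le x\le1-\delta$. Let $M=\eta^{-2}\max_{[0,1-\delta]}m$. Then
$$g+\varepsilon\le(1+M\varepsilon)\,u^2/m\qquad\text{for } u\ge0,\ 0\le\varepsilon\le\eta. \tag{22}$$
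Indeed, for $u\le\eta$ the left side is nonpositive. For $u>\eta$ we have $g\le u^2/m$ and $\varepsilon\le\varepsilon u^2/\eta^2$.

Let $\nu=\min\{\eta/2,1/M\}$, and take
$$h_k=q_k\varphi_k,\qquad q_k=\frac{1}{1+(1+\nu)^{k_0-k}}.$$
Then $0\le q_k-q_{k-1}\le\nu q_k(1-q_k)$. Hence the bracket in (21) is at most $h_k(g+\varepsilon_k)$, where $\varepsilon_k=\nu(1-q_k)+C_0/n\le\eta$. By (22), it is at most
$$\varphi_k\,q_k\,(2-q_k+C_0/n)\,u^2/m\ \le\ (1+C_0/n)\,\rho(x)\,u^2.$$
For $x\ge x_0/2$, the last inequality follows from $q_k(2-q_k)\le1$. For $x<x_0/2$, it holds because $q_k$ is exponentially small in $n$, while $\varphi(x)\ge1/(C_0n)$.

Thus, whatever incentive is chosen, the expected decrease of $V$ is at most $1+C_0/n$ times the cost of the step. Sum this inequality over the first $r$ steps and let $r\to\infty$. Since $V_{k_f}=0$ and $V_k\le V_0$, every policy with success probability at least $\pi$ satisfies
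$$(1+C_0/n)\,\mathbb E[J]\ge V_{k_0}-(1-\pi)V_0.$$
The sum $\sum_k|q_k-\mathbf 1_{k\ge k_0}|$ is bounded independently of $n$, so both $V_{k_0}$ and $V_0$ equal $J^*+O(1/n)$. Hence $\mathbb E[J]\ge\pi J^*-O(1/n)$. ∎

## IV. Numerical Results

The error-free case gives a simple illustration of Theorems 1 and 3. With $r=\omega(u^*-c)$, equation (20) yields
$$\omega c=2\sinh r-r,\qquad \frac{u^*}{c}=\frac{2\sinh r}{2\sinh r-r},$$
$$\frac{J^*}{J_w}=\frac{\sinh r\,(1+\cosh r)}{2(2\sinh r-r)},\qquad \frac{J[u_w]}{J^*}=\frac{4c^2\tanh(r/2)}{(u^*)^2\tanh(\omega c/2)}.$$
These formulas give the following values.

| $r$ | $\omega c$ | $u^*/c$ | $J^*/J_w$ | $J[u_w]/J^*$ |
|---|---|---|---|---|
| 0.5 | 0.54 | 1.92 | 1.02 | 1.00 |
| 1 | 1.35 | 1.74 | 1.11 | 1.04 |
| 2 | 5.25 | 1.38 | 1.64 | 1.61 |
| 4 | 50.58 | 1.08 | 7.64 | 3.31 |

The weak-selection solution is accurate when $\omega c$ is small. As $\omega c$ grows, the optimal incentive moves from $2c$ toward $c$, and the loss from using $u_w=2c$ approaches the factor $4$.

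## V. Conclusion and Discussion

We have solved the incentive problem of [1] for the full Fermi dynamics. Under weak selection, the optimal incentive depends on the two perceived payoff gaps only through their sum. Under strong selection, and under Assumptions 1 and 2, the institution must instead convince the more reluctant of the two groups, as (18) shows. This explains why an error that saves cost in the first regime can raise it in the second.

Several questions remain. Condition (17) is sufficient for a decreasing cost, and we do not claim that it is necessary. We have also kept the rewarding preference fixed and the population well mixed. Networks and agent-specific errors lead to states of higher dimension, where the reduction (15) no longer applies directly.

## Appendix A

We prove statement 4 of Theorem 1. Fix $\lambda\in(\ln2,L)$. For small $\varepsilon>0$ and $v\ge0$, let
$$f_\varepsilon(v)=\sqrt{\sigma(v-\lambda)-\sigma(-\lambda-v/\varepsilon)},\qquad f_0(v)=\sqrt{\sigma(v-\lambda)}.$$
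Writing $\sigma$ for $\sigma(v-\lambda)$, we have
$$f_0'=\tfrac12\sqrt\sigma\,(1-\sigma)<\tfrac12,\qquad f_0''=\tfrac14\sqrt\sigma\,(1-\sigma)(1-3\sigma).$$
So $f_0''(v_*)>0$ at $v_*=(\lambda-\ln2)/2$. As $\varepsilon\to0$, $f_\varepsilon$ converges to $f_0$ with two derivatives, uniformly on $[v_*,\infty)$. For small $\varepsilon$ we therefore have $f_\varepsilon''(v_*)>0$, and $0<f_\varepsilon'<1$ on $[v_*,\infty)$.

The least concave majorant of $f_\varepsilon$ then exceeds $f_\varepsilon$ on a maximal interval $(v_-,v_+)$ containing $v_*$. On this interval it equals an affine function $\ell$, and $\ell\ge f_\varepsilon$ on $[0,\infty)$. We have $v_->0$ because $f_\varepsilon$ has infinite slope at $0$. We have $v_+<\infty$ because $f_\varepsilon$ is bounded and strictly increasing. Thus $\ell$ is tangent to $f_\varepsilon$ at both $v_-$ and $v_+$, and its slope $\mu$ lies in $(0,1)$. Moreover,
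$$\ell(0)\ge f_\varepsilon(\sqrt\varepsilon)-\sqrt\varepsilon\longrightarrow\sqrt{\sigma(-\lambda)}>0,$$
so $\bar u=\ell(0)/(\varepsilon\mu)\to\infty$.

Now choose
$$\omega=1,\quad p=\beta=0,\quad \alpha=1-\varepsilon,\quad c=\bar u-\lambda,\quad b=2c,\quad \bar x=\frac{\bar u-2\lambda/\alpha}{2c}.$$
For small $\varepsilon$, we have $c>0$, the point $\bar x$ is close to $1/2$, and $d=2c(1-\alpha x)>0$ on $[0,1]$. At $x=\bar x$, put $v=\varepsilon(u-\bar u)$. Then $z_1=\lambda+v/\varepsilon$ and $z_2=v-\lambda$. Hence $u_0=\bar u$, $\gamma=\lambda$, and
$$\sqrt{g(\bar x,u)}=f_\varepsilon(v)\le\ell(v)=\varepsilon\mu u.$$
Equality holds at $u_\pm=\bar u+v_\pm/\varepsilon$, so both $u_-$ and $u_+$ belong to $U(\bar x)$.

By the third form of (5), wherever $g>0$,
$$\partial_x\ln g=\alpha b\Big[\frac1{e^{z_1+z_2}-1}+\sigma(-z_2)\Big],$$
and this is strictly decreasing in $u$. So for $u<u'$, the ratio $g(x,u')/g(x,u)$ is strictly decreasing in $x$ as long as $g(x,u)>0$. Note also that $u_0$ decreases in $x$.

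For $x>\bar x$, it follows that $u_-$ is strictly better than every $u>u_-$. For $x<\bar x$, it follows that $u_+$ is strictly better than every $u\in(u_0(x),u_+)$. Therefore $U(x)\subset[u_+,\infty)$ to the left of $\bar x$, and $U(x)\subset(0,u_-]$ to the right. Taking for $I$ a small interval around $\bar x$ on which $\gamma<L$ completes the proof. ∎

## Appendix B

**Lemma 3.** Let $0<a'<a$, $T=\tanh a$, and $S=\tanh a'$. If $a(1-S^2)\le2(T-S)$, then $a'(1-S^2)<a(1-T^2)$.

**Proof:** Put $q=a(1-T^2)$. Since $z<\sinh z\cosh z$ for $z>0$, we have $q<T$ and $a'(1-S^2)<S$. It suffices to prove $S<q$.

The hypothesis says that the convex function $Q(r)=ar^2-2r+2T-a$ satisfies $Q(S)\ge0$. On the other hand, $Q(T)=-q<0$, and
$$\begin{aligned}
-Q(q)\cosh^4a&=a\cosh^4a+2a\cosh^2a-a^3-2\sinh a\cosh^3a\\
&=\frac{11a}{8}-a^3+\frac a8\cosh4a+\frac{3a}2\cosh2a-\frac{\sinh4a}4-\frac{\sinh2a}2\\
&=\frac{11a}8-a^3+\sum_{l\ge0}\frac{(2l-7)16^l/8+(3l+\frac12)4^l}{(2l+1)!}\,a^{2l+1}.
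\end{aligned}$$
The total coefficients of $a,a^3,a^5,a^7$ are $1,-\frac13,\frac1{15},\frac2{105}$, and all later coefficients are positive. The expression thus exceeds $a(1-a^2/3+a^4/15)>0$, so $Q(q)<0$. By convexity, $Q<0$ on $[q,T]$. Since $S<T$ and $Q(S)\ge0$, we conclude that $S<q$. ∎
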